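\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\LARGE \bf A Short Proof of Rapid Mixing for Matching Problems
with Global Utility Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the Markov chain of Moothedath, Chaporkar and Belur, which
samples matchings of the complete bipartite graph $K_{m,n}$ from the Gibbs
distribution of an arbitrary utility function. We give a short, self-contained
proof of their conductance and mixing time bounds. Canonical paths and the
Jerrum--Sinclair inequality are replaced by one observation: a non-constant
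eigenvector of the underlying graph can be chosen to change sign when two
vertices are exchanged. The proof also improves the conductance bound from
$1/(4\alpha^3mn)$ to $1/(4\alpha m)$, where $\alpha$ is the ratio of the largest
to the smallest Gibbs probability. The improved bound is best possible up to a
factor of two.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many allocation problems ask for a bipartite matching whose value depends on the
matching as a whole. Moothedath, Chaporkar and Belur \cite{MCB} put job
scheduling, graph colouring and the multiple knapsack problem in this form. They
showed that the general problem is NP-hard, and they analysed a Markov chain that
favours matchings of high value. We first recall their setting and result, and
then discuss related work.

Take a complete bipartite graph with sides $V_1$ and $V_2$ of sizes $m$ and $n$,
where $1\leqslant m\leqslant n$. We assume $n\geqslant2$, as otherwise there is
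only one state. A perfect matching in the sense of \cite{MCB} is an injective map
$M:V_1\to V_2$, and $\cN$ denotes the set of these maps. Given any utility
$U:\cN\to\mathbb{R}$ and any $\beta\geqslant0$, put
\[
\pi_M=\frac{e^{\beta U(M)}}{\sum_{M'\in\cN}e^{\beta U(M')}},\qquad
\alpha=e^{\beta(U_{\max}-U_{\min})}.
\]
The main result of \cite[Theorems V.1 and V.2]{MCB} is that the Metropolis chain
for $\pi$ has conductance $\Phi$ and mixing time $\tau_\epsilon$ satisfying
\begin{align}
\Phi&\geqslant 1/(4\alpha^3mn),\label{eq:oldcon}\\
\tau_\epsilon&\leqslant
32m^2n^2\alpha^6(\ln\alpha+m\ln n+\ln\epsilon^{-1}).\label{eq:oldtime}
\end{align}
The sign of $\ln\alpha$ in \eqref{eq:oldtime} is the one derived in \cite{MCB}.
The statement there prints the opposite sign; see the Appendix.

The proof in \cite{MCB} joins every pair of matchings by a canonical path, counts
the paths through each transition, and then invokes the inequality of Jerrum and
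Sinclair \cite{JS} to pass from conductance to mixing. Another proof can be
assembled from the literature. The perturbation argument of Holley and Stroock
\cite{HS} (see also \cite{DSC}) reduces the problem to bounding the spectral gap
of random transpositions, and the work then lies in that bound. In our
normalization the gap equals $n$, as Diaconis and Shahshahani \cite{DSh} showed
using characters. Elementary methods for the gap use recursion on $n$ \cite{Des},
induction on $m$ \cite{FJ}, or an expansion of the squared generator that reduces
the problem to three sites \cite{Cap}. The weaker bound $2$ follows from a
coupling or from a curvature computation \cite{KKRT,HHPS}.

We use the same standard reduction, but obtain the gap directly from one
eigenvector. The closest earlier ideas are the use of conjugation invariance and
generators of order two in \cite{HHPS}, and the use of triples in \cite{Cap}. Thus
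the inequality in Lemma~\ref{lem:gap} is classical; it is the proof that we have
not seen elsewhere. Our contributions are the following.

\noindent$\bullet$ We prove \eqref{eq:oldcon} and \eqref{eq:oldtime} without
paths, couplings, induction, curvature or characters. The only theorem we quote is
the spectral theorem for symmetric matrices.

\noindent$\bullet$ We improve \eqref{eq:oldcon} by a factor $\alpha^2n$, and
\eqref{eq:oldtime} by a factor of at least $16\alpha^5mn^2$.

\noindent$\bullet$ We show that the new conductance bound is tight up to a factor
of two.

Section~\ref{sec:markov} describes the chain. Section~\ref{sec:rapid} defines
mixing time and conductance and proves the key lemma. Section~\ref{sec:main}
contains the main result, and Section~\ref{sec:conclu} concludes. The Appendix,
which the main proof does not use, treats tightness and two variants of the
statement in \cite{MCB}.

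\section{The Randomized Method}\label{sec:markov}
\subsection{The Algorithm}
In state $M$, the algorithm of \cite{MCB} draws $(y,z)$ uniformly from
$V_1\times V_2$ and proposes to match $y$ to $z$. The former partner of $z$, if
there is one, receives $M(y)$. For $z\neq M(y)$ the proposal is therefore
$sM=s\circ M$, where $s$ is the transposition of $V_2$ that exchanges $M(y)$ and
$z$.

Call distinct matchings $M$ and $M'$ \emph{adjacent}, written $M\sim M'$, if
$M'=sM$ for a transposition $s$. This $s$ is unique, because it must exchange
$M(y)$ and $M'(y)$ whenever these differ. The matchings adjacent to $M$ are
exactly the proposals other than $M$, so there are at most $mn$ of them. The chain
$\cM$ analysed in \cite{MCB} has transition probabilities
\begin{equation}\label{eq:P}
P_{MM'}=\frac{1}{2mn}\min\Bigl\{1,\frac{\pi_{M'}}{\pi_M}\Bigr\}
\quad\text{for }M\sim M',
\end{equation}
and stays at $M$ with the remaining probability.

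\subsection{Preliminary Results}
Let $w_{MM'}=\pi_MP_{MM'}$. Since $\pi_{\max}=\alpha\pi_{\min}$, adjacent matchings
satisfy
\begin{equation}\label{eq:w}
w_{MM'}=\frac{\min\{\pi_M,\pi_{M'}\}}{2mn}
\geqslant\frac{\pi_{\max}}{2\alpha mn}.
\end{equation}
In particular $w$ is symmetric. Hence $\cM$ is reversible with stationary
distribution $\pi$, and $P$ is self-adjoint for the inner product
$\ip fg_\pi=\sum_M\pi_Mf(M)g(M)$. As $P_{MM}\geqslant1/2$, the matrix $2P-I$ is
stochastic, so the eigenvalues of $P$ lie in $[0,1]$. Finally,
$|\cN|\leqslant n^m$ gives $\pi_{\min}\geqslant1/(\alpha n^m)$.

\section{Rapid Mixing Markov Chain}\label{sec:rapid}
For $0<\epsilon\leqslant1$, the mixing time $\tau_\epsilon$ is the least integer
$t\geqslant0$ such that
\[
d(t):=\frac12\max_{M}\sum_{M'}\bigl|P^t_{MM'}-\pi_{M'}\bigr|\leqslant\epsilon.
\]
We call the chain \emph{rapidly mixing} if $\tau_\epsilon$ is at most a polynomial
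in $n$ times $1+\ln\epsilon^{-1}$.

\subsection{Conductance}
For $S\subseteq\cN$, let $\pi_S=\sum_{M\in S}\pi_M$ and
$Q(S,S^c)=\sum_{M\in S,\,M'\notin S}w_{MM'}$. The conductance is
\[
\Phi=\min_{0<\pi_S\leqslant1/2}\frac{Q(S,S^c)}{\pi_S}.
\]
We control both $\Phi$ and $\tau_\epsilon$ through the Dirichlet form
\[
\cE(f)=\!\sum_{M\sim M'}\!w_{MM'}\bigl(f(M)-f(M')\bigr)^2=\ip{f}{(I-P)f}_\pi .
\]
Here and below, a sum over $M\sim M'$ counts each unordered pair once. The second
equality follows by expanding the square.

\subsection{Transpositions}
Give $\mathbb{R}^{\cN}$ the unweighted inner product $\ip fg=\sum_Mf(M)g(M)$, with
norm $\|\cdot\|$. Permutations $\sigma$ of $V_2$ act on this space by
$(\sigma f)(M)=f(\sigma^{-1}\circ M)$, and they preserve the inner product. Define
the symmetric matrix
\[
L=\sum_r(I-r),
\]
where $r$ runs over all transpositions of $V_2$. Each adjacent pair comes from
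exactly one transposition, so
\[
\ip f{Lf}=\frac12\sum_r\|f-rf\|^2=\sum_{M\sim M'}\bigl(f(M)-f(M')\bigr)^2.
\]

\begin{lemma}\label{lem:gap}
If $\sum_Mf(M)=0$, then $\ip f{Lf}\geqslant n\|f\|^2$.
\end{lemma}
\begin{proof}
Since $L$ is symmetric and annihilates constants, it suffices to show that
$\mu\geqslant n$ whenever $Lf=\mu f$ and $f$ is not constant. Any two matchings
differ by a product of transpositions, so $g=f-sf$ is nonzero for some
transposition $s$. Rescale so that $\|g\|=1$. Conjugation by $s$ permutes the
transpositions, so $s$ commutes with $L$. Thus $Lg=\mu g$ and $sg=-g$, and
\begin{equation}\label{eq:mu}
\mu=\ip g{Lg}=\sum_r\bigl(1-\ip g{rg}\bigr).
\end{equation}
Every term is non-negative, and the term $r=s$ equals $2$.

Now let $r$ be one of the $2(n-2)$ transpositions that share exactly one point
with $s$. Then $\rho=rs$ has order three and $\rho g=-rg$. The unit vectors
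$g,\rho g,\rho^2g$ have equal pairwise inner products, so
\[
0\leqslant\|g+\rho g+\rho^2g\|^2=3-6\ip g{rg}.
\]
Each such $r$ therefore contributes at least $1/2$ to \eqref{eq:mu}, and
$\mu\geqslant2+(n-2)=n$.
\end{proof}

\section{Main Result}\label{sec:main}
The next two theorems hold for every $U$ and every $\beta\geqslant0$. Since
$\alpha\geqslant1$, they imply \eqref{eq:oldcon} and \eqref{eq:oldtime}.

\begin{theorem}\label{th:con}
The conductance of $\cM$ satisfies $\Phi\geqslant1/(4\alpha m)$.
\end{theorem}

\begin{theorem}\label{th:time}
The mixing time of $\cM$ satisfies
\[
\tau_\epsilon\leqslant\alpha m\,(\ln\alpha+m\ln n+2\ln\epsilon^{-1}).
\]
\end{theorem}

Both follow from the lemma below, which carries Lemma~\ref{lem:gap} over to $\pi$
in the manner of \cite{HS}. The two deductions are standard (see \cite{DSt}), and
we give them in full. Write $\gamma=1/(2\alpha m)$, and let $\Var(f)$ be the
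variance of $f$ under $\pi$.

\begin{lemma}\label{lem:poincare}
Every $f:\cN\to\mathbb{R}$ satisfies $\cE(f)\geqslant\gamma\Var(f)$.
\end{lemma}
\begin{proof}
Adding a constant to $f$ changes neither side, so assume $\sum_Mf(M)=0$. By
\eqref{eq:w} and Lemma~\ref{lem:gap},
\begin{align*}
\cE(f)&\geqslant\frac{\pi_{\max}}{2\alpha mn}\ip f{Lf}
\geqslant\gamma\,\pi_{\max}\|f\|^2\\
&\geqslant\gamma\,\|f\|_\pi^2\geqslant\gamma\Var(f).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:con}]
Apply Lemma~\ref{lem:poincare} to the indicator of a set $S$ with
$\pi_S\leqslant1/2$. This gives
\[
Q(S,S^c)=\cE(\mathbf 1_S)\geqslant\gamma\,\pi_S(1-\pi_S)
\geqslant\frac{\pi_S}{4\alpha m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
The functions of $\pi$-mean zero form an invariant subspace of $P$. By
Lemma~\ref{lem:poincare}, the eigenvalues of $P$ on it lie in $[0,1-\gamma]$. Fix
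an initial state $M$ and put $h=\mathbf 1_{\{M\}}/\pi_M-1$. Then $h$ has
$\pi$-mean zero and $\|h\|_\pi^2=1/\pi_M-1\leqslant\alpha n^m$. Reversibility gives
$P^t_{MM'}-\pi_{M'}=\pi_{M'}(P^th)(M')$. By the Cauchy--Schwarz inequality,
\[
\sum_{M'}\bigl|P^t_{MM'}-\pi_{M'}\bigr|\leqslant\|P^th\|_\pi
\leqslant e^{-\gamma t}\sqrt{\alpha n^m}.
\]
The claimed bound equals $T=\gamma^{-1}\ln(\sqrt{\alpha n^m}/\epsilon)$. As
$\gamma\leqslant1/2$, we obtain
$d(\lfloor T\rfloor)\leqslant\frac12e^{\gamma}\epsilon<\epsilon$.
\end{proof}

\noindent{\bf Remark}: To recover the bounds of \cite{MCB}, the first paragraph of
the proof of Lemma~\ref{lem:gap} is enough. It gives $\mu\geqslant2$. The proofs
above then run with $\gamma=1/(\alpha mn)$, which already yields
\eqref{eq:oldcon} and \eqref{eq:oldtime}.

Rapid mixing follows in the two regimes considered in \cite{MCB}.

\begin{corollary}
The chain $\cM$ is rapidly mixing if $\beta(U_{\max}-U_{\min})=O(\ln n)$. If
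$\beta$ is fixed, $U>0$ and $U_{\max}/U_{\min}$ is polynomially bounded in $n$,
then the chain with utility $\ln U$ is rapidly mixing.
\end{corollary}
\begin{proof}
In both cases $\alpha=n^{O(1)}$. Apply Theorem~\ref{th:time}.
\end{proof}

\section{Conclusion}\label{sec:conclu}
Each move of the chain exchanges two vertices of $V_2$, and each such exchange
commutes with the Laplacian $L$. A non-constant eigenvector can therefore be taken
to change sign under one exchange, and this bounds its eigenvalue from below. The
conductance and mixing time bounds both follow, with the utility costing a single
factor $\alpha$ in the spectral gap. These are bounds for sampling. They do not
conflict with the hardness of maximizing $U$, since a given matching has
stationary probability at most $\alpha/|\cN|$.

\appendix
\subsection{Tightness of the Conductance Bound}
Let $\alpha\geqslant1$ and $n\geqslant(\alpha+1)m$. Let $S$ be the set of matchings
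that cover a fixed vertex of $V_2$, so that $|S|/|\cN|=m/n$. Take $U=\mathbf 1_S$
and $\beta=\ln\alpha$. Then $\pi_S=\alpha m/(\alpha m+n-m)\leqslant1/2$. Each
$M\in S$ has $n-m$ adjacent matchings outside $S$, and moves to each with
probability $1/(2\alpha mn)$. Hence
\[
\Phi\leqslant\frac{n-m}{2\alpha mn}<\frac1{2\alpha m}.
\]

\subsection{The Chain Defined by the Pseudo Code}
Read literally, the pseudo code in \cite{MCB} differs slightly from the transition
probabilities \eqref{eq:P} used in its analysis. It proposes an adjacent matching
with probability $1/(mn)$ if one edge changes, and $2/(mn)$ if two edges change.
The weights $w_{MM'}$ are still symmetric and still obey the lower bound in
\eqref{eq:w}. So Lemma~\ref{lem:poincare} and Theorem~\ref{th:con} hold for this
chain as well.

This chain stays put with probability at least $1/n$, namely when $z=M(y)$. Thus
$(nP-I)/(n-1)$ is stochastic, and the eigenvalues of $P$ are at least $-1+2/n$. On
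functions of $\pi$-mean zero they therefore have modulus at most
$1-1/(2\alpha n)$. The proof of Theorem~\ref{th:time} now gives
\begin{equation}\label{eq:nonlazy}
\tau_\epsilon\leqslant\alpha n\,(\ln\alpha+m\ln n+2\ln\epsilon^{-1}),
\end{equation}
which again implies \eqref{eq:oldtime}. If each step of the pseudo code is skipped
with probability $1/2$, both theorems hold with their proofs unchanged.

\subsection{The Sign in the Mixing Time Bound}
Theorem V.2 of \cite{MCB} is printed as $\tau_\epsilon\leqslant32m^2n^2\alpha^6B$
with $B=-\ln\alpha+m\ln n+\ln\epsilon^{-1}$, whereas its proof ends with
\eqref{eq:oldtime}. The printed form cannot hold in general, because $B<0$ when
$\alpha>n^m/\epsilon$. It does follow from our bounds whenever $B\geqslant1$. In
that case $B+2\ln\alpha\leqslant(1+2\ln\alpha)B\leqslant\alpha^2B$, so
Theorem~\ref{th:time} and \eqref{eq:nonlazy} each give
\[
\tau_\epsilon\leqslant2\alpha n\,(B+2\ln\alpha)\leqslant2\alpha^3nB.
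\]

\end{document}
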